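# A Short Recipe for the Convergence of Matrix ALPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the iteration invariant that Kyrillidis and Cevher stated for their low-rank recovery algorithm Matrix ALPS I. The proof uses one estimate for a truncated SVD and one for an exact line search, each applied twice. It gives smaller constants, and contraction for $\delta_{2k}<0.162$ in place of $\delta_{3k}<0.1235$. The original paper describes its subspace projection in three inequivalent ways. We prove the invariant for the column-space projection and show that it is false for the other two. For the tangent-space projection, the same estimates still give linear convergence when $\delta_{3k}<1/8$.

**Keywords:** affine rank minimization · hard thresholding · exact line search · restricted isometry property

## 1 Introduction

This paper concerns the following form of affine rank minimization (ARM).

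**The ARM Problem:** *A linear map $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^p$ and data $y=\mathcal AX^\star+\varepsilon$ are given, where $\operatorname{rank}X^\star\le k$ and $\varepsilon$ is arbitrary noise. Estimate $X^\star$.*

Matrix ALPS I [1] is an iterative method for minimizing $f(X)=\|y-\mathcal AX\|_2^2$ under the rank constraint. Its main guarantee [1, Theorem 1] is the recursion

$$\|X(i+1)-X^\star\|_F\le\rho\,\|X(i)-X^\star\|_F+\gamma\,\|\varepsilon\|_2. \tag{1}$$

In terms of the restricted isometry constants $\delta_r$ of $\mathcal A$,

$$\rho=\frac{1+2\delta_{2k}}{1-\delta_{2k}}\left(\frac{4\delta_{2k}}{1-\delta_{2k}}+(2\delta_{2k}+2\delta_{3k})\frac{2\delta_{3k}}{1-\delta_{2k}}\right),$$

$$\gamma=\frac{1+2\delta_{2k}}{1-\delta_{2k}}\left(\frac{2\sqrt{1+\delta_{2k}}}{1-\delta_{2k}}+\frac{2\delta_{3k}}{1-\delta_{2k}}\sqrt{2(1+\delta_{2k})}\right)+\frac{\sqrt{1+\delta_k}}{1-\delta_k}.$$

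In particular, $\rho<1$ when $\delta_{3k}<0.1235$.

### 1.1 Two lines of earlier analysis

**Methods without subspace expansion:** Singular value projection [2] and normalized iterative hard thresholding [3] have short analyses, because they threshold a full gradient step. Matrix ALPS I first restricts the gradient to a subspace. For matrices, such a restriction can change the outcome of thresholding [4, footnote 3], so those analyses do not transfer directly. Gradient steps restricted to a tangent space are treated in [5], under an isometry condition that depends on the rank and conditioning of $X^\star$.

**Methods with subspace expansion:** ADMiRA [6] and Matrix ALPS adapt sparse recovery methods such as CoSaMP [7] and hard thresholding pursuit [8]. The only argument for (1) that we know is the one in [1]. It imports three isometry lemmas and proves an expansion lemma by cancelling the common part of two subspaces, as one does with supports. It then expands an inner product to handle pruning, and sketches the final gradient step. We keep the step-by-step plan of [1, 8] but need no calculus of subspace differences.

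### 1.2 Contributions

**A short proof with better constants:** An iteration consists of a truncated SVD, a line search, another truncated SVD and another line search. We prove one lemma for each operation and chain the four bounds. The step sizes never appear, and the only outside result needed is the Eckart–Young theorem. We obtain (1) with every term containing $\delta_{3k}$ removed.

**The choice of projection:** Of the three projections described in [1], exactly one makes (1) true. We give counterexamples for the other two, including the tangent-space formula that [1] designates for its derivations. For that formula we prove a replacement invariant, which covers the whole range $\delta_{3k}<0.1235$.

Section 2 fixes notation and Section 3 recalls the algorithm. Section 4 states the two lemmas, and Section 5 the convergence guarantees. Section 6 treats the other projections, and Section 7 concludes. Proofs are in the Appendix, where A.1–A.4 contain the complete proof of (1).

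## 2 Elementary Definitions and Properties

From now on, $\|\cdot\|$ is the Frobenius or Euclidean norm. All projections are orthogonal, and $\mathcal P^\perp=\mathcal I-\mathcal P$. A *rank-$r$ space* is a linear space of matrices that all have rank at most $r$. We also use the norm

$$\|N\|_{(r)}=\max\{\langle N,B\rangle:\ \operatorname{rank}B\le r,\ \|B\|\le1\}.$$

It is at most $\|N\|$, and it does not increase when $N$ is multiplied on either side by a projector. If $\mathcal P$ projects onto a rank-$r$ space, then $\|\mathcal PN\|\le\|N\|_{(r)}$.

### 2.1 Singular value decomposition

We write $\mathcal S\leftarrow\mathcal P_k(Z)$ when $\mathcal S$ consists of $k$ leading singular pairs $(u_j,v_j)$ of $Z$. Ties are broken arbitrarily, and pairs with singular value zero are omitted. For any set $\mathcal S$ of pairs, the matrices $P_{\mathcal S}$ and $P'_{\mathcal S}$ project onto the spans of its left and right vectors.

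The Eckart–Young theorem [9] says that if $\mathcal S\leftarrow\mathcal P_k(Z)$, then $\|Z-P_{\mathcal S}Z\|\le\|Z-B\|$ for every $B$ of rank at most $k$.

### 2.2 Subspace projections

Three operators play the role of $\mathcal P_{\mathcal S}$ in [1].

- **(C) Column space:** $\mathcal P_{\mathcal S}Y=P_{\mathcal S}Y$. This is introduced in [1, §4.4] as the cheaper option, and footnote 5 there adopts it for the experiments. The row-space version is its transpose.
- **(T) Tangent space:** $\mathcal P_{\mathcal S}^\perp Y=(I-P_{\mathcal S})Y(I-P'_{\mathcal S})$. This is [1, eqs. (6)–(7)].
- **(S) Span:** $\mathcal P_{\mathcal S}$ projects onto the span of the matrices $u_jv_j^T$. This is the verbal description in [1, §2.2].

The analysis in [1] takes the iterates to have rank at most $k$ and the active subspace to be a rank-$2k$ space. Both properties hold under (C), and both can fail under (T). **We use (C) except in Section 6 and its proofs.**

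### 2.3 Restricted isometry and its consequences

Following [10], $\delta_r$ is the least number such that

$$(1-\delta_r)\|Y\|^2\le\|\mathcal AY\|^2\le(1+\delta_r)\|Y\|^2\qquad\text{whenever }\operatorname{rank}Y\le r.$$

It is nondecreasing in $r$. Put $\mathcal H=\mathcal I-\mathcal A^*\mathcal A$. Since $\nabla f(X)=-2\mathcal A^*(y-\mathcal AX)$, every $X$ satisfies

$$X-X^\star=\mathcal H(X-X^\star)+\mathcal A^*\varepsilon+\tfrac12\nabla f(X). \tag{2}$$

The next bounds are standard. They come from polarization, as in [11], and splitting into blocks, as in [7, 12].

**Lemma 1** [Isometry bounds]. *Let $a,b,r,s$ be positive integers.*

1. *If $\mathcal P$ projects onto a rank-$r$ space, then $\|\mathcal P\mathcal H\mathcal PY\|\le\delta_r\|\mathcal PY\|$ for all $Y$.*
2. *If $\operatorname{rank}Y\le ar$, then $\|\mathcal HY\|_{(bs)}\le\sqrt{ab}\,\delta_{r+s}\|Y\|$.*
3. *$\|\mathcal A^*\varepsilon\|_{(r)}\le\sqrt{1+\delta_r}\,\|\varepsilon\|$.*

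## 3 Matrix ALPS I in a nutshell

Let $\mathrm{LS}(X,\mathcal P)$ be the minimizer of $f$ on the line $X+\mathbb R\,\mathcal P\nabla f(X)$. It equals $X$ if the direction vanishes. The step sizes $\mu_i$ and $\xi_i$ of [1] are the closed forms of such minimizations. Starting from $X(0)=0$, the algorithm repeats four steps.

> 1. *Expand:* $\mathcal X_i\leftarrow\mathcal P_k(X(i))$, $\ \mathcal D_i\leftarrow\mathcal P_k\big(\mathcal P_{\mathcal X_i}^\perp\nabla f(X(i))\big)$, $\ \mathcal S_i=\mathcal X_i\cup\mathcal D_i$.
> 2. *Descend:* $V(i)=\mathrm{LS}(X(i),\mathcal P_{\mathcal S_i})$.
> 3. *Prune:* $\mathcal W_i\leftarrow\mathcal P_k(V(i))$, $\ W(i)=P_{\mathcal W_i}V(i)$.
> 4. *De-bias:* $X(i+1)=\mathrm{LS}(W(i),\mathcal P_{\mathcal W_i})$.

Under (C), the columns of $X(i+1)$ lie in the range of $P_{\mathcal W_i}$. Hence every iterate has rank at most $k$.

## 4 Ingredients of the proof

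### 4.1 Subspace selection

The first ingredient bounds the part of a low-rank matrix that is missed by the leading singular subspace of a perturbed copy.

**Lemma 2** [Missed energy]. *Let $\operatorname{rank}Y\le k$, let $N$ be arbitrary, and let $\mathcal D\leftarrow\mathcal P_k(Y+N)$. Then*

$$\|(I-P_{\mathcal D})Y\|\le\sqrt2\,\|N\|_{(2k)}.$$

For sparse vectors, this estimate is part of Foucart's analysis [8]. For matrices, the closest result we know is the bound $2\|N\|_{(k)}$ of Luo, Han and Zhang [13, Theorem 2]. Like them, we compare the truncated SVD with a competitor built from $Y$. We build it from the *row* space of $Y$, which makes the two error terms orthogonal and gives the factor $\sqrt2$.

### 4.2 Line search on a restricted subspace

**Lemma 3** [Error after a line search]. *Let $\mathcal P$ project onto a rank-$r$ space, with $\delta_r<1$. For any $X$, put $E=X-X^\star$ and $E^+=\mathrm{LS}(X,\mathcal P)-X^\star$. Then $\mathcal P^\perp E^+=\mathcal P^\perp E$, and*

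$$(1-\delta_r)\|\mathcal PE^+\|\le\delta_r\|\mathcal PE\|+\|\mathcal H\mathcal P^\perp E\|_{(r)}+\sqrt{1+\delta_r}\,\|\varepsilon\|.$$

Along the search direction, the new gradient vanishes. In the rest of the subspace, the old gradient vanishes and the iterate does not move. So the gradient term of (2) drops out in both parts.

The coefficient of $\|\mathcal PE\|$ is $\delta_r$, as Kantorovich's classical estimate for steepest descent suggests. Bounding the step size by an interval, as in [1], gives $2\delta_r$.

## 5 Convergence guarantees

### 5.1 Matrix ALPS I

**Theorem 1** [Iteration invariant for Matrix ALPS I]. *If $\delta_{2k}<1$, then for every $i\ge0$,*

$$\|X(i+1)-X^\star\|\le\rho_0\|X(i)-X^\star\|+\gamma_0\|\varepsilon\|,$$

*where*

$$\rho_0=\frac{1+\delta_{2k}/2}{1-\delta_{2k}}\cdot\frac{4\delta_{2k}}{1-\delta_{2k}},\qquad \gamma_0=\frac{1+\delta_{2k}/2}{1-\delta_{2k}}\cdot\frac{2\sqrt{1+\delta_{2k}}}{1-\delta_{2k}}+\frac{\sqrt{1+\delta_k}}{1-\delta_k}.$$

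*Moreover, $\rho_0<1$ whenever $\delta_{2k}<\sqrt{10}-3=0.1622\ldots$*

Term by term, $\rho_0\le\rho$ and $\gamma_0\le\gamma$. So (1) follows for all admissible isometry constants and all noise vectors. The contraction claim of [1] follows too, since $\delta_{2k}\le\delta_{3k}$. At $\delta_{2k}=\delta_{3k}=0.1235$, where $\rho\approx1$, we have $\rho_0<0.69$.

### 5.2 Least-squares and memory-based variants

The same lemmas handle two further algorithms of [1]. The ADMiRA instance takes $V(i)$ to minimize $f$ over the range of $\mathcal P_{\mathcal S_i}$, and sets $X(i+1)=W(i)$.

**Corollary 1** [ADMiRA instance]. *Let $\delta_{3k}<1$ and $\kappa=\sqrt{(1+2\delta_{3k}^2)/(1-\delta_{3k}^2)}$. Then*

$$\|X(i+1)-X^\star\|\le2\sqrt2\,\kappa\,\delta_{2k}\|X(i)-X^\star\|+\Big(\sqrt2\,\kappa+\frac{\sqrt3}{1-\delta_{3k}}\Big)\sqrt{1+\delta_{2k}}\,\|\varepsilon\|.$$

These constants are at most those of [1, Theorem 2]. For the noise term, the comparison uses $\sqrt3\,\delta_{3k}\le\sqrt{1+3\delta_{3k}^2}$.

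Matrix ALPS II runs steps 1–3 from the point $M(i)=X(i)+\tau(X(i)-X(i-1))$, where $\tau\ge0$ and $X(-1)=0$. It uses $\mathcal X_i\cup\mathcal X_{i-1}$ in place of $\mathcal X_i$, and sets $X(i+1)=W(i)$.

**Corollary 2** [Matrix ALPS II]. *Let $\varepsilon=0$, $\delta_{3k}<1$ and $\alpha_0=\sqrt{15}\,\delta_{3k}/(1-\delta_{3k})$. Then*

$$\|X(i+1)-X^\star\|\le\alpha_0(1+\tau)\|X(i)-X^\star\|+\alpha_0\tau\|X(i-1)-X^\star\|.$$

This implies the recursion of [1, Theorem 3], whose constant is at least $4\delta_{3k}/(1-\delta_{3k})$.

## 6 The other two projections

The use of (C) in Theorem 1 is forced.

**Proposition 1** [Failure of (1) under (T) and (S)]. *For each of (T) and (S), there are noiseless instances, indexed by small $h>0$, in which every $\delta_r$ is $O(h)$ and*

$$\|X(2)-X^\star\|\ge\tfrac18\|X(1)-X^\star\|>0.$$

In these instances $\rho=O(h)$, so (1) fails. Raising the orders of the isometry constants in $\rho$ would not repair it.

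Under (T), the algorithm nevertheless converges in the range claimed in [1]. The quantity to track is the error before pruning.

**Theorem 2** [Iteration invariant under (T)]. *Run Matrix ALPS I with (T). Suppose $\delta_{3k}\le1/8$, and put $\eta=\sqrt{1+\delta_{3k}}\,\|\varepsilon\|$. Then for every $i\ge0$,*

$$\|V(i+1)-X^\star\|\le8\delta_{3k}\|V(i)-X^\star\|+8\eta,$$

$$\|X(i+1)-X^\star\|\le1.46\,\|V(i)-X^\star\|+1.15\,\eta.$$

For $\delta_{3k}<1/8$, the iterates therefore approach a ball of radius $O(\|\varepsilon\|)$ around $X^\star$ at a linear rate.

## 7 Discussion

The invariant for Matrix ALPS I rests on two facts. A truncated SVD misses little of a low-rank matrix, and an exact line search nearly removes the error inside its subspace. Expansion and pruning are both instances of the first fact, while descent and de-biasing are both instances of the second.

We make no claim that the constants are optimal. We have not revisited Corollary 1 of [1] or its results on approximate SVDs.

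## A Appendix

### A.1 Proof of Lemma 1

Let $Y,B$ have unit norm and lie in a common rank-$r$ space. Then

$$4|\langle\mathcal HY,B\rangle|=\big|\langle\mathcal H(Y+B),Y+B\rangle-\langle\mathcal H(Y-B),Y-B\rangle\big|\le\delta_r\big(\|Y+B\|^2+\|Y-B\|^2\big)=4\delta_r.$$

This gives part 1.

For part 2, let $\operatorname{rank}B\le bs$. Use the SVD to split $Y$ into $a$ orthogonal pieces $Y_j$ of rank at most $r$, and $B$ into $b$ orthogonal pieces $B_l$ of rank at most $s$. Each pair $Y_j,B_l$ spans a rank-$(r+s)$ space, so

$$\langle\mathcal HY,B\rangle\le\delta_{r+s}\sum_j\|Y_j\|\sum_l\|B_l\|\le\sqrt{ab}\,\delta_{r+s}\|Y\|\|B\|.$$

Part 3 follows from $\langle\mathcal A^*\varepsilon,B\rangle\le\|\varepsilon\|\|\mathcal AB\|$. ∎

### A.2 Proof of Lemma 2

Put $Z=Y+N$ and $P=P_{\mathcal D}$. Let $Q$ project onto the row space of $Y$. Let $R$ project onto the sum of the column spaces of $P$ and $Y$, so that $\operatorname{rank}R\le2k$.

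Since $ZQ$ has rank at most $k$, Eckart–Young and Pythagoras give $\|PZ\|\ge\|ZQ\|\ge\|RZQ\|$. Subtracting the squares from $\|RZ\|^2$ gives

$$\|(R-P)Z\|\le\|RZ(I-Q)\|=\|RN(I-Q)\|.$$

Now $(I-P)Y=(R-P)YQ=(R-P)ZQ-(R-P)NQ$. Therefore

$$\|(I-P)Y\|\le\|RN(I-Q)\|+\|RNQ\|\le\sqrt2\,\|RN\|\le\sqrt2\,\|N\|_{(2k)}.\qquad∎$$

### A.3 Proof of Lemma 3

Write $X^+=\mathrm{LS}(X,\mathcal P)$. Split $\mathcal P=\mathcal P'+\mathcal P''$, where $\mathcal P'$ projects onto the span of $\mathcal P\nabla f(X)$. The step lies in that span, so $\mathcal P^\perp E^+=\mathcal P^\perp E$ and $\mathcal P''E^+=\mathcal P''E$.

We have $\mathcal P'\nabla f(X^+)=0$ by optimality, and $\mathcal P''\nabla f(X)=0$ by construction. Apply $\mathcal P'$ to (2) at $X^+$, apply $\mathcal P''$ to (2) at $X$, and add:

$$\begin{aligned}\mathcal PE^+&=\mathcal P'\mathcal HE^++\mathcal P''\mathcal HE+\mathcal P\mathcal A^*\varepsilon\\&=\mathcal P'\mathcal H\mathcal PE^++\mathcal P''\mathcal H\mathcal PE+\mathcal P\mathcal H\mathcal P^\perp E+\mathcal P\mathcal A^*\varepsilon.\end{aligned}$$

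By Lemma 1, the four terms have norms at most $\delta_r\|\mathcal PE^+\|$, $\delta_r\|\mathcal PE\|$, $\|\mathcal H\mathcal P^\perp E\|_{(r)}$ and $\sqrt{1+\delta_r}\,\|\varepsilon\|$. Moving the first bound to the left proves the claim. ∎

### A.4 Proof of Theorem 1

Drop the index $i$ and put

$$\delta=\delta_{2k},\qquad E=X-X^\star,\qquad \nu=2\delta\|E\|+\sqrt{1+\delta}\,\|\varepsilon\|,\qquad t=\frac{\nu}{1-\delta}.$$

*Expand.* Since $\operatorname{rank}E\le2k$, Lemma 1 gives $\|\mathcal HE+\mathcal A^*\varepsilon\|_{(2k)}\le\nu$. By (2) and $P_{\mathcal X}X=X$,

$$-\tfrac12(I-P_{\mathcal X})\nabla f(X)=(I-P_{\mathcal X})X^\star+(I-P_{\mathcal X})(\mathcal HE+\mathcal A^*\varepsilon).$$

The left vectors of $\mathcal D$ are orthogonal to those of $\mathcal X$, so $I-P_{\mathcal S}=(I-P_{\mathcal D})(I-P_{\mathcal X})$. Lemma 2 with $Y=(I-P_{\mathcal X})X^\star$ yields

$$q:=\|(I-P_{\mathcal S})X^\star\|\le\sqrt2\,\nu\le\sqrt2\,t. \tag{3}$$

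*Descend.* We have $P_{\mathcal S}V=V$, and $(I-P_{\mathcal S})E=-(I-P_{\mathcal S})X^\star$ has rank at most $k$. Lemma 3 with $r=2k$ and Lemma 1(2) give

$$w:=\|V-P_{\mathcal S}X^\star\|\le\frac{\delta\|P_{\mathcal S}E\|+\sqrt2\,\delta\|(I-P_{\mathcal S})E\|+\sqrt{1+\delta}\,\|\varepsilon\|}{1-\delta}\le t. \tag{4}$$

The last step holds because, by Cauchy–Schwarz, the first two terms of the numerator sum to at most $\sqrt3\,\delta\|E\|$.

*Prune.* The range of $P_{\mathcal W}$ lies in that of $P_{\mathcal S}$. Pythagoras and Lemma 2, with $Y=P_{\mathcal S}X^\star$ and $N=V-Y$, give

$$\begin{aligned}\|(I-P_{\mathcal W})(W-X^\star)\|^2&=q^2+\|(I-P_{\mathcal W})P_{\mathcal S}X^\star\|^2\le q^2+2w^2,\\ \|P_{\mathcal W}(W-X^\star)\|&=\|P_{\mathcal W}(V-P_{\mathcal S}X^\star)\|\le w.\end{aligned} \tag{5}$$

By (3) and (4), the error of $W$ is thus at most $2t$ outside the range of $\mathcal P_{\mathcal W}$, and at most $t$ inside it.

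*De-bias.* The outside part is $-(I-P_{\mathcal W})X^\star$. It has rank at most $k$ and is unchanged by the line search. Lemma 3 with $r=k$ and Lemma 1(2) give

$$\|X(i+1)-X^\star\|\le2t+\frac{\delta_kt+2\delta t+\sqrt{1+\delta_k}\,\|\varepsilon\|}{1-\delta_k}\le\frac{2+\delta}{1-\delta}\,t+\frac{\sqrt{1+\delta_k}}{1-\delta_k}\|\varepsilon\|.$$

The right side equals $\rho_0\|E\|+\gamma_0\|\varepsilon\|$. Finally, $\rho_0<1$ is equivalent to $\delta^2+6\delta<1$. ∎

### A.5 Proofs of Corollaries 1 and 2

Define $q$ and $w$ as in A.4. In both algorithms, (5) gives $\|X(i+1)-X^\star\|\le\sqrt{q^2+3w^2}$.

*Corollary 1.* The bound $q\le\sqrt2\,\nu$ is unchanged. We treat the least-squares step as in [1, 8]. Put $\eta=\sqrt{1+\delta_{2k}}\,\|\varepsilon\|$. The matrices with columns in the sum of the ranges of $P_{\mathcal S}$ and $X^\star$ form a rank-$3k$ space containing $V-X^\star$. Since $P_{\mathcal S}\nabla f(V)=0$, identity (2) and Lemma 1 give

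$$w-\delta_{3k}\sqrt{w^2+q^2}\le\eta.$$

As a function of $w$, the left side has slope at least $1-\delta_{3k}$ and vanishes at $w_0=\delta_{3k}q/\sqrt{1-\delta_{3k}^2}$. Hence $w\le w_0+\eta/(1-\delta_{3k})$, and

$$\sqrt{q^2+3w^2}\le\kappa q+\frac{\sqrt3\,\eta}{1-\delta_{3k}}.$$

*Corollary 2.* Now $E=M(i)-X^\star$ has rank at most $3k$, so $\|\mathcal HE\|_{(2k)}\le\sqrt3\,\delta_{3k}\|E\|$. The argument for (3) gives $q\le\sqrt6\,\delta_{3k}\|E\|$.

For $Y$ of rank at most $k$, we have $\|\mathcal HY\|_{(3k)}\le\|\mathcal HY\|_{(4k)}\le\sqrt2\,\delta_{3k}\|Y\|$. The argument for (4), with $r=3k$, then gives $w\le\sqrt3\,\delta_{3k}\|E\|/(1-\delta_{3k})$. Thus $\sqrt{q^2+3w^2}\le\alpha_0\|E\|$. It remains to write $E=(1+\tau)(X(i)-X^\star)-\tau(X(i-1)-X^\star)$. ∎

### A.6 Proof of Proposition 1

Let $e_{ab}=e_ae_b^T$. In both examples, $\varepsilon=0$ and $\mathcal A=(\mathcal I+h\mathcal K)^{1/2}$ for a fixed self-adjoint operator $\mathcal K$, with the output read as a vector. Every $\delta_r$ is then $O(h)$, and

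$$G(X):=-\tfrac12\nabla f(X)=(\mathcal I+h\mathcal K)(X^\star-X).$$

A line search in the direction $D=\mathcal PG(X)$ adds $\mu D$ to $X$, where $1/\mu=1+h\langle\mathcal KD,D\rangle/\|D\|^2$.

**Projection (T).** Take $5\times5$ matrices, $k=2$, and $X^\star=e_{11}+\frac12h^2e_{55}$. Put $B=e_{12}+e_{21}+e_{33}$ and $C=e_{34}+e_{43}$. Define

$$\mathcal Ke_{11}=B,\qquad \mathcal KB=3e_{11}+C,\qquad \mathcal KC=\tfrac23B,$$

and let $\mathcal K$ vanish on the orthogonal complement of these three matrices. They are mutually orthogonal with squared norms $1,3,2$, so $\mathcal K$ is self-adjoint.

*First iteration.* The nonzero singular values of $G(0)=X^\star+hB$ are $1+O(h^2)$, $h$, $h^2+O(h^4)$ and $h^2/2$. The two leading pairs are $(u,u)$ and $(e_3,e_3)$, where $u=e_1+he_2+O(h^2)$ lies in the span of $e_1,e_2$. Since $\langle\mathcal Ke_{11},e_{11}\rangle=0$, the first step size is $1+O(h^2)$. Hence

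$$W(0)=V(0)=e_{11}+hB+O(h^2),$$

$$G(W(0))=X^\star-W(0)-h^2(3e_{11}+C)+O(h^3).$$

Let $\mathcal T=\mathcal P_{\mathcal W_0}$. It fixes $W(0)$ and $C$, annihilates $e_{55}$, and satisfies

$$\mathcal TB=B+O(h),\qquad \mathcal Te_{11}=e_{11}-h^2e_{22}+O(h^3).$$

The de-biasing direction is therefore $-hB+O(h^2)$. Since $\langle\mathcal KB,B\rangle=0$, its step size is also $1+O(h^2)$. It follows that

$$X(1)=e_{11}-h^2(3e_{11}+e_{22}+C)+O(h^3),\qquad \|X(1)-X^\star\|=\tfrac72h^2+O(h^3).$$

*Second iteration.* Call a matrix *inner* if its fifth row and column vanish. If $X$ is inner, then $G(X)$ is an inner matrix plus $\frac12h^2e_{55}$. A projection (T) built from vectors orthogonal to $e_5$ preserves inner matrices and annihilates $e_{55}$. In particular, $X(1)$ is inner.

The leading singular vectors of $X(1)$ are $e_1+O(h^2)$, and its next three singular values are $h^2+O(h^3)$. So $\mathcal P_{\mathcal X_1}^\perp e_{11}=O(h^4)$, and the inner part of $\mathcal P_{\mathcal X_1}^\perp G(X(1))$ is $-\mathcal P_{\mathcal X_1}^\perp X(1)+O(h^3)$. This part has two singular values $h^2+O(h^3)$, and both exceed $h^2/2$.

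The vectors of $\mathcal D_1$ are therefore orthogonal to $e_5$. Consequently $V(1)$, $W(1)$ and $X(2)$ are inner, and $\|X(2)-X^\star\|\ge h^2/2$. The ratio of the two errors is at least $1/7-O(h)$.

**Projection (S).** Take $2\times2$ matrices, $k=1$ and $X^\star=e_{11}$. Put $B=2e_{12}+e_{21}$ and $\mathcal KY=\langle Y,e_{11}\rangle B+\langle Y,B\rangle e_{11}$.

The first iteration gives $X(1)=e_{11}+hB+O(h^2)$, so $G(X(1))=-hB+O(h^2)$. Up to sign, the rank-one matrices of $\mathcal X_1$ and $\mathcal D_1$ are $e_{11}+O(h)$ and $e_{12}+O(h)$. Hence $V(1)=e_{11}+he_{21}+O(h^2)$. Pruning and de-biasing each change this by $O(h^2)$, so the ratio of the errors tends to $1/\sqrt5$. ∎

### A.7 Proof of Theorem 2

Put $\delta=\delta_{3k}\le1/8$, $v=\|V(i)-X^\star\|$ and $z=\delta v+\eta$.

*Prune and de-bias.* Lemma 2 gives $\|(I-P_{\mathcal W_i})X^\star\|\le\sqrt2\,v$, and hence $\|W(i)-X^\star\|\le\sqrt3\,v$. Split $E=X(i+1)-X^\star$ into the orthogonal parts

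$$E_1=\mathcal P_{\mathcal W_i}E,\qquad E_2=\mathcal P_{\mathcal W_i}^\perp E=-\mathcal P_{\mathcal W_i}^\perp X^\star.$$

Then $\operatorname{rank}E_2\le k$ and $\|E_2\|\le\sqrt2\,v$. The range of $\mathcal P_{\mathcal W_i}$ is a rank-$2k$ space containing $E_1$ and $X(i+1)$. Lemmas 1 and 3 give

$$(1-\delta)\|E_1\|\le\sqrt2\,\delta\|W(i)-X^\star\|+\eta\le\sqrt6\,\delta v+\eta.$$

Therefore

$$\|E_1\|\le2.8\,\delta v+1.15\,\eta\le2.8\,z,\qquad \|E\|\le\sqrt{2+0.35^2}\,v+1.15\,\eta\le1.46\,v+1.15\,\eta. \tag{6}$$

This proves the second inequality of the theorem.

*Expand.* Write $\mathcal X,\mathcal D,\mathcal S$ for the sets of iteration $i+1$, and $g=\nabla f(X(i+1))$. Decompose $-\mathcal P_{\mathcal X}^\perp E=Y+\Delta$, where $Y$ is the rank-$k$ truncated SVD. The row spaces of $Y$ and $\Delta$ are orthogonal. Since $\mathcal P_{\mathcal X}^\perp E_2$ has rank at most $k$, Eckart–Young gives $\|\Delta\|\le\|E_1\|$.

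By (2), $-\frac12\mathcal P_{\mathcal X}^\perp g=Y+N$ with $N=\Delta+\mathcal P_{\mathcal X}^\perp(\mathcal HE+\mathcal A^*\varepsilon)$. Lemma 1 gives

$$\|N\|_{(2k)}\le(1+\sqrt2\,\delta)\|E_1\|+\delta\|E_2\|+\eta\le4.71\,z.$$

Define a projection $\mathcal P$ by $\mathcal P^\perp Z=(I-P_{\mathcal S})Z(I-P'_{\mathcal X})$, which equals $(I-P_{\mathcal D})\mathcal P_{\mathcal X}^\perp Z$. By Lemma 2,

$$\|\mathcal P^\perp E\|^2=\|(I-P_{\mathcal D})Y\|^2+\|(I-P_{\mathcal D})\Delta\|^2\le(2\cdot4.71^2+2.8^2)z^2\le52.3\,z^2. \tag{7}$$

*Descend.* Both $\mathcal P^\perp g$ and $\mathcal P_{\mathcal S}^\perp g$ equal $\mathcal P_{\mathcal X}^\perp g$ minus its rank-$k$ truncated SVD. So $V(i+1)=\mathrm{LS}(X(i+1),\mathcal P)$.

The range of $\mathcal P$ is a rank-$3k$ space. Also $\operatorname{rank}\mathcal P^\perp E\le2k$, because $\mathcal P_{\mathcal X}^\perp X(i+1)$ and $X^\star$ each have rank at most $k$. Lemmas 1 and 3, together with (6), give

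$$\|\mathcal P(V(i+1)-X^\star)\|\le\frac{\delta\|\mathcal PE\|+\sqrt3\,\delta\|\mathcal P^\perp E\|+\eta}{1-\delta}\le\frac{2\delta\|E\|+\eta}{1-\delta}\le3.34\,z.$$

The complementary part of $V(i+1)-X^\star$ is $\mathcal P^\perp E$. With (7), we conclude that

$$\|V(i+1)-X^\star\|^2\le(52.3+3.34^2)z^2\le64z^2.\qquad∎$$
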